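\documentclass[10pt,leqno]{amsart}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The rate of convergence of the self-similarity test for normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests for normality are often calibrated by a limit distribution, so their reliability depends on how fast this limit is approached. The Self-Similarity Test for Normality (SSTN) of Anarat and Schwender takes the maximum of $M$ standardized discrepancies computed from $n$ observations. Its null distribution is known to converge when $M$ is fixed.

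In this article, we determine the rate of this convergence jointly in $n$ and $M$, where $M=\infty$ is allowed. For the linearized test statistic, the Kolmogorov distance to the limit is at most of order $\sqrt{\min(M,n)}/n$, and this order is exact once $M$ and $n$ exceed a constant. The rate thus deteriorates from $n^{-1}$ to $n^{-1/2}$ as $M$ grows.

The loss is caused by standardizing with the exact finite-sample means and variances. If their limits are used instead, the error is $O(n^{-1})$ uniformly in $M$. For the statistic without linearization, we obtain the bound $n^{-1+o(1)}$ for fixed $M$ and show that the largest error over all $M$ has exact order $n^{-1/2}$.
\end{abstract}

\maketitle

\section{Introduction}

Deciding whether a sample is compatible with a normal distribution is a routine step in data analysis. For most omnibus tests, the finite-sample null distribution has no tractable form, and critical values for large samples are taken from a limit law. It is therefore important to know how accurate this law is and how its accuracy depends on the tuning parameters.

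A prominent class of tests uses the empirical characteristic function. The Epps--Pulley test \cite{EP} compares it with the normal characteristic function in a weighted $L^2$-norm. The limit law of this test is studied in \cite{BH} and, by Hermite expansions, in \cite{GPT}. The Self-Similarity Test for Normality (SSTN) of Anarat and Schwender \cite{AS} instead compares the rescaled $m$-th and $(m+1)$-th powers of the empirical characteristic function. It standardizes their distance and maximizes over the levels $m=1,\dots,M$. The main theoretical result on this test, \cite[Theorem~3]{AS}, states that for fixed $M$ the statistic and a linearized version of it have a common weak limit under the null hypothesis. It gives no rate and does not allow $M$ to grow.

For a single quadratic form of a sum of independent random elements, the rate $n^{-1}$ is due to Bentkus and G\"otze \cite{BG} and G\"otze and Zaitsev \cite{GZ}. The recent bound of Naumov et al.\ \cite{NSSU} has an explicit constant, which diverges when the covariance concentrates on four or fewer directions. Cai and Hu \cite{CH} approximate maxima of many degenerate $U$-statistics by maxima of Gaussian quadratic forms. Three features separate the SSTN from the setting of the known $n^{-1}$ bounds. The observations are studentized, the acceptance region is a nonconvex intersection of many ellipsoidal shells, and the quadratic form at level $m$ degenerates to rank one as $m\to\infty$. Its limit is the squared sample skewness, as Henze \cite{H} observed for the Epps--Pulley statistic under extreme smoothing.

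In this article, we show that the null distribution of the linearized statistic approaches its limit at the rate
\[
\frac{\sqrt{\min(M,n)}}{n},\qquad M\in\N\cup\{\infty\}.
\]
The upper bound holds for all $M$, and the matching lower bound holds for all $M$ above a constant (Theorem~\ref{thm:main}). We identify the term responsible for the loss against $n^{-1}$ and show that it disappears under asymptotic standardization (Theorem~\ref{thm:rect}). The statistic without linearization is treated in Theorem~\ref{thm:nonlin}. To our knowledge, these are the first error bounds for the SSTN.

Section~\ref{s:theory} develops these results, Section~\ref{s:practice} describes their consequences for the test decision, and Section~\ref{s:concl} concludes. All proofs are given in the Supplementary Material at the end of the article.

\section{Null distribution of the SSTN}\label{s:theory}

\subsection{Test statistics of the SSTN}

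Let $X_1,\dots,X_n$ be i.i.d.\ normal random variables, and put $Y_j=(X_j-\bar X)/S_X$ with $S_X^2=n^{-1}\sum_j(X_j-\bar X)^2$. By affine invariance, we may assume that the $X_j$ are standard normal. Define
\[
\widehat\psi(t)=\frac1n\sum_{j=1}^n e^{itY_j},\qquad \psi_0(t)=e^{-t^2/2},\qquad U_n=\sqrt n\,(\widehat\psi-\psi_0).
\]
Fix $\tau\in(0,\infty)$ and a bounded measurable weight $w\ge0$ with $\int_{-\tau}^\tau w>0$. The default in \cite{AS} is $\tau=4$ and $w(t)=e^{-2t^2}$. At level $m$, we write $a=m^{-1/2}$ and $b=(m+1)^{-1/2}$. The discrepancy measure and its linearization are
\begin{align*}
\Delta_m^{(n)}&=\int_{-\tau}^{\tau}w(t)\,\big|\widehat\psi(bt)^{m+1}-\widehat\psi(at)^m\big|^2\,dt,\\
Q_m^{(n)}&=\int_{-\tau}^{\tau}w(t)\,\psi_0(t)^2\,\Big|(m+1)\frac{U_n(bt)}{\psi_0(bt)}-m\,\frac{U_n(at)}{\psi_0(at)}\Big|^2\,dt.
\end{align*}
Let $Q_m$ be obtained from $Q_m^{(n)}$ by replacing $U_n$ with its Gaussian weak limit. For $M\in\N\cup\{\infty\}$, the original and the linearized test statistic are
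\[
T^{(n)}_{[M]}=\sup_{m\le M}\frac{|\Delta_m^{(n)}-\E\Delta_m^{(n)}|}{(\Var\,\Delta_m^{(n)})^{1/2}},
\qquad
\widetilde T^{(n)}_{[M]}=\sup_{m\le M}\frac{|Q_m^{(n)}-\E Q_m^{(n)}|}{(\Var\,Q_m^{(n)})^{1/2}}.
\]
We also set
\[
T_m=\frac{Q_m-\E Q_m}{(\Var\,Q_m)^{1/2}},\qquad
T_{[M]}=\sup_{m\le M}|T_m|,\qquad
\widehat T^{(n)}_{[M]}=\sup_{m\le M}\frac{|Q_m^{(n)}-\E Q_m|}{(\Var\,Q_m)^{1/2}}.
\]
By \cite[Theorem~3]{AS}, both $T^{(n)}_{[M]}$ and $\widetilde T^{(n)}_{[M]}$ converge in distribution to $T_{[M]}$ for fixed finite $M$. The statistic $\widehat T^{(n)}_{[M]}$ underlies the decision rule of \cite[Section~3.3]{AS} for large samples.

Throughout, $\dK$ denotes the Kolmogorov distance. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $w$ and $\tau$, and $n$ exceeds a threshold depending only on $w$ and $\tau$.

\subsection{Hermite representation of discrepancies}

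Let $h_k$ be the orthonormal Hermite polynomials of the standard normal distribution, and put
\[
e_k(t)=\frac{(it)^k}{\sqrt{k!}},\qquad Z_{k,n}=\frac1{\sqrt n}\sum_{j=1}^n h_k(Y_j),\qquad \mathbf Z_n=(Z_{k,n})_{k\ge3}.
\]
Since $e^{ity+t^2/2}=\sum_k h_k(y)e_k(t)$ and $Z_{1,n}=Z_{2,n}=0$, we have $U_n/\psi_0=\sum_{k\ge3}Z_{k,n}e_k$. Let $\mathbf Z=(Z_k)_{k\ge3}$ have independent standard normal entries. We work in the Banach space $\mathbb B$ of real sequences with finite norm
\[
\|z\|=\sum_{k\ge3}\omega_k|z_k|,\qquad \omega_k=\frac{(2+2\tau)^k}{\sqrt{k!}}.
\]
We write $z^{[k]}$ for $(z_3,\dots,z_k)$, padded with zeros when necessary, and $|\cdot|$ for the Euclidean norm. Note that $\|z\|\le C|z|$.

Put $\langle f,g\rangle=c_w\int_{-\tau}^\tau w\,\psi_0^2\,\mathrm{Re}(f\bar g)$, with associated norm $\|\cdot\|_w$ and with $c_w$ chosen such that $\|e_3\|_w=1$. Then
\begin{equation}\label{e:q}
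\frac{c_w\,Q_m^{(n)}}{(a-b)^2}=q_m(\mathbf Z_n),\qquad
q_m(z):=\Big\|\sum_{k\ge3}d_{k,m}z_ke_k\Big\|_w^2,\qquad
d_{k,m}:=\frac{a^{k-2}-b^{k-2}}{a-b}.
\end{equation}
We have $a^{k-3}\le d_{k,m}\le(k-2)a^{k-3}$. Hence the $(j,k)$ entry $d_{j,m}d_{k,m}\langle e_j,e_k\rangle$ of $q_m$ is at most $C\omega_j\omega_km^{-(j+k-6)/2}$ in modulus. It vanishes if $j+k$ is odd, and the $(3,3)$ entry equals $1$. Therefore
\begin{equation}\label{e:lip}
\big|\big(q_m(z)-z_3^2\big)-\big(q_m(y)-y_3^2\big)\big|\le \frac Cm\,\|z-y\|\,\big(\|z\|+\|y\|\big).
\end{equation}
The $(4,4)$ entry is $\lambda_m=\kappa(a+b)^2/4\asymp1/m$, where $\kappa=4\|e_4\|_w^2$. The same bounds show that $\mu_m=\E q_m(\mathbf Z)$ and $\sigma_m^2=\Var\,q_m(\mathbf Z)$ satisfy
\begin{equation}\label{e:musig}
1\le\mu_m=1+\frac\kappa m+O(m^{-2}),\qquad 2(1+\lambda_m^2)\le\sigma_m^2\le2+Cm^{-2}.
\end{equation}

The first step is an Edgeworth expansion for the coordinates of $\mathbf Z_n$ up to the index
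\[
K=\big\lfloor \log n/\sqrt{\log\log n}\big\rfloor .
\]
With this choice, $C^K=n^{o(1)}$ for every $C$, while $K!$ grows faster than every power of $n$. The proof follows the classical Fourier method \cite{BR}, keeping track of the dimension.

\begin{proposition}\label{prop:edge}
\textup{(a)} For all $k\ge3$ and $p\ge2$, we have $\|Z_{k,n}\|_{L^p}\le C(p-1)^{k/2}$.

\textup{(b)} For each $k\ge3$, there are an odd polynomial $\pi_{1,k}$ and an even polynomial $\pi_{2,k}$ on $\R^{k-2}$, of degree at most $6$ and with coefficients bounded by $C^k$, such that
\[
\Big|\E g\big(\mathbf Z_n^{[k]}\big)-\E\Big[\Big(g\cdot\Big(1+\frac{\pi_{1,k}}{\sqrt n}+\frac{\pi_{2,k}}n\Big)\Big)\big(\mathbf Z^{[k]}\big)\Big]\Big|\le n^{-5/4}
\]
whenever $k\le K$ and $g$ is measurable with $|g(z)|\le(1+|z|)^6$.
\end{proposition}

In particular, $\mathbf Z_n$ converges in distribution to $\mathbf Z$ in $\mathbb B$. We may thus take $Q_m=(a-b)^2q_m(\mathbf Z)/c_w$ and $T_m=(q_m(\mathbf Z)-\mu_m)/\sigma_m$.

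As for centered balls \cite{BG,GZ}, the odd term does not contribute to events defined by the even functions $q_m$. The growth of the coefficients with $k$ is offset by the weak dependence of such events on high coordinates. This gives a bound for all levels simultaneously.

\begin{theorem}\label{thm:rect}
With the supremum taken over all sequences of intervals $I_m\subset\R$,
\[
\frac cn\le\sup_{(I_m)}\Big|\PP\big(Q_m^{(n)}\in I_m\text{ for all }m\big)-\PP\big(Q_m\in I_m\text{ for all }m\big)\Big|\le\frac Cn .
\]
In particular, $\dK\big(\widehat T^{(n)}_{[M]},T_{[M]}\big)\le C/n$ for every $M\in\N\cup\{\infty\}$.
\end{theorem}

\subsection{Effect of the standardization}

To pass from $\widehat T^{(n)}_{[M]}$ to $\widetilde T^{(n)}_{[M]}$, we need the finite-sample moments uniformly in the level.

\begin{lemma}\label{lem:mom}
Uniformly in $m\in\N$,
\begin{align*}
\E q_m(\mathbf Z_n)&=\mu_m-\frac6n+O\Big(\frac1{mn}+\frac1{n^2}\Big),\\
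\big(\Var\,q_m(\mathbf Z_n)\big)^{1/2}&=\sigma_m+\frac{3\sqrt2}n+O\Big(\frac1{mn}+\frac1{n^2}\Big).
\end{align*}
\end{lemma}

Exact standardization therefore moves the boundaries of the acceptance region by amounts of order $1/n$. The effect of this depends on the density of the limit. As $m\to\infty$, the variable $T_m$ tends to $(Z_3^2-1)/\sqrt2$, whose density has a pole at $-x_*$, where
\[
x_*:=1/\sqrt2 .
\]
For a single level, the maximum of the density is described in \cite{BNU}. The next proposition controls the extremes over any set of levels, with no factor for their number.

\begin{proposition}\label{prop:dens}
Let $M\in\N\cup\{\infty\}$.

\textup{(a)} For every nonempty set $J$ of levels $m\le M$, both $\inf_{m\in J}T_m$ and $\sup_{m\in J}T_m$ have a density that is bounded at $v\in\R$ by
\[
Ce^{-c|v|}\big(|v+x_*|+1/M\big)^{-1/2}.
\]

\textup{(b)} For $u,v\in\R$ and $0\le\delta_m\le\delta$,
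\begin{multline*}
\PP(u-\delta_m\le T_m\le v+\delta_m,\ m\le M)-\PP(u+\delta_m\le T_m\le v-\delta_m,\ m\le M)\\
\le Ce^{-c(\min(|u|,|v|)-\delta)}\sum_{i\ge0}2^{i/2}\max_{2^i\le m<2^{i+1}}\delta_m .
\end{multline*}
\end{proposition}

The pole affects $T_{[M]}$ only if the low levels can stay inside $[-x_*,x_*]$ while the high levels are close to $-x_*$. The following lemma shows that this is possible for every weight.

\begin{lemma}\label{lem:point}
There is $z^\circ\in\mathbb B$ with $z_3^\circ=0$ such that
\[
\tfrac14\lambda_m\le q_m(z^\circ)-\mu_m+1\le\tfrac34\lambda_m\qquad\text{for all }m\in\N .
\]
\end{lemma}

\subsection{Rate of convergence of the test statistic}

For $x\ge0$, define the corrected limit
\[
F_{n,M}(x)=\PP\big(-x_n^-\le T_m\le x_n^+\text{ for all }m\le M\big),\qquad x_n^\pm=x+\frac{3(x\mp\sqrt2)}n .
\]
The preceding results lead to our main theorem.

\begin{theorem}\label{thm:main}
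Let $M\in\N\cup\{\infty\}$ and $N=\min(M,n)$. For all $x\ge0$,
\begin{align}
\big|\PP\big(\widetilde T^{(n)}_{[M]}\le x\big)-F_{n,M}(x)\big|&\le\frac Cn,\label{e:corr}\\
\big|\PP\big(\widetilde T^{(n)}_{[M]}\le x\big)-\PP\big(T_{[M]}\le x\big)\big|&\le\frac Cn\Big(1+\big(|x-x_*|+1/N\big)^{-1/2}\Big).\label{e:point}
\end{align}
In particular, $\dK\big(\widetilde T^{(n)}_{[M]},T_{[M]}\big)\le C\sqrt N/n$. Moreover, there is $N_0=N_0(w,\tau)$ such that
\[
\dK\big(\widetilde T^{(n)}_{[M]},T_{[M]}\big)\ge c\,\frac{\sqrt N}n\qquad\text{whenever }N\ge N_0 .
\]
\end{theorem}

We now turn to the statistic without linearization. Its discrepancies contain an additional term of order $n^{-1/2}$, which is odd and decays with the level.

\begin{lemma}\label{lem:nonlin}
Put $q_m^*=c_w(a-b)^{-2}n\Delta_m^{(n)}$. There are cubic forms $\Gamma_m$ on $\mathbb B$ with $|\Gamma_m(z)|\le C\|z\|^3/m$ such that
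\[
\Big|q_m^*-q_m(\mathbf Z_n)-\frac{\Gamma_m(\mathbf Z_n)}{\sqrt n}\Big|\le C\,\frac{\|\mathbf Z_n\|^4}{mn}\qquad\text{if }\|\mathbf Z_n\|\le\frac{\sqrt n}2 .
\]
Moreover, Lemma~\ref{lem:mom} remains valid with $q_m^*$ in place of $q_m(\mathbf Z_n)$.
\end{lemma}

The first-order effect of $\Gamma_m$ cancels between $z$ and $-z$, except where the boundaries of two levels nearly meet. The next lemma makes this precise.

\begin{lemma}\label{lem:odd}
For each $\eta\in(0,1/200]$, there is $\alpha>0$ with the following property. Let each $I_m$ be either $\R$ or a closed interval contained in $[-\log^3n,\log^3n]$. Put
\[
A=\Big\{z\in\R^{K-2}:\ |z|\le\log n,\ \ q_m(z)+\mathbf 1_{\{m\le n^\alpha\}}\frac{\Gamma_m(z)}{\sqrt n}\in I_m\text{ for all }m\Big\},
\]
and define $A^\circ$ in the same way without the terms $\Gamma_m$. Then
\[
\big|\PP\big(\mathbf Z_n^{[K]}\in A\big)-\PP\big(\mathbf Z^{[K]}\in A^\circ\big)\big|\le C_\eta\,n^{8\eta-7/12}.
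\]
If $I_m=\R$ for all $m>n^\alpha$, the bound improves to $C_\eta\,n^{14\eta-1}$.
\end{lemma}

Combining these two lemmas with Proposition~\ref{prop:dens} yields the last theorem.

\begin{theorem}\label{thm:nonlin}
\textup{(a)} There is an absolute constant $\delta_0>0$ such that, for all $M\in\N\cup\{\infty\}$,
\[
\sup_{x\ge0}\big|\PP\big(T^{(n)}_{[M]}\le x\big)-F_{n,M}(x)\big|\le Cn^{-1/2-\delta_0}.
\]
Consequently, $\dK\big(T^{(n)}_{[M]},T_{[M]}\big)\le Cn^{-1/2}$ for all $M$, and this distance has exact order $\sqrt{\min(M,n)}/n$ if $M\ge n^{1-\delta_0}$.

\textup{(b)} If $M=n^{o(1)}$, in particular if $M$ is fixed, then $\dK\big(T^{(n)}_{[M]},T_{[M]}\big)\le n^{-1+o(1)}$.
\end{theorem}

\section{Consequences for performing the SSTN}\label{s:practice}

By Proposition~\ref{prop:dens}, the distribution of $T_{[M]}$ is continuous. Let $t_{\alpha,M}$ be its upper $\alpha$-quantile. Theorem~\ref{thm:rect} shows that the test rejecting for $\widehat T^{(n)}_{[M]}>t_{\alpha,M}$ has level $\alpha+O(1/n)$, uniformly in $\alpha$ and $M$. Control of the type~I error therefore places no restriction on the number of levels.

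For $\widetilde T^{(n)}_{[M]}$, the same conclusion follows from \eqref{e:point} when $\alpha<\PP(|T_1|>1)$, because then $t_{\alpha,M}\ge1$ for all $M$. The slower rate is confined to values of the statistic near $x_*$, and replacing the limit distribution by $F_{n,M}$ removes it there as well. These statements concern the exact integrals and quantiles. Errors from numerical integration and Monte Carlo simulation are additional.

\section{Conclusions}\label{s:concl}

We have strengthened the limit theorem for the SSTN to error bounds that hold for any number of levels. For the linearized statistic, the exact rate is $\sqrt{\min(M,n)}/n$ once $M$ exceeds a constant. The loss arises because a shift of order $1/n$ in the standardization meets the pole of a $\chi^2_1$ density. As a result, standardizing with the asymptotic moments gives a better uniform approximation than standardizing with the exact ones.

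Two questions are left open. We have not proved a lower bound for fixed $M<N_0$, so a rate faster than $1/n$ is not excluded there. For the statistic without linearization, we have determined the exact rate only for $M\ge n^{1-\delta_0}$.

\section*{Supplementary Material}

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Auxiliary facts}

We use the following known results.

\begin{itemize}
\item[(F1)] If $P\ne0$ is a polynomial of degree at most $k$ in independent standard normal variables, then $\|P\|_{L^p}\le(p-1)^{k/2}\|P\|_{L^2}$ for $p\ge2$ \cite[Chapter~5]{J}, and $\PP(|P|\le h\|P\|_{L^2})\le Ckh^{1/k}$ for $h>0$ \cite{CW}.

\item[(F2)] If a quadratic form in independent standard normal variables has an eigenvalue of modulus at least $\lambda$, it falls into a given interval of length $h$ with probability at most $C\sqrt{h/\lambda}$. With two such eigenvalues, the bound is $C(h/\lambda)\log(2+\lambda/h)$. Indeed, with $j$ such eigenvalues its characteristic function is bounded by $(1+4\lambda^2t^2)^{-j/4}$, and Esseen's concentration inequality bounds the probability by $Ch$ times the integral of this function over $|t|\le1/h$.

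\item[(F3)] The variable $\sqrt{6/n}\,Z_{3,n}$ is the sample skewness. Its exact moments \cite{F,D} give
\[
\E Z_{3,n}^2=\frac{n(n-2)}{(n+1)(n+3)},\qquad
\frac{\E Z_{3,n}^4}{(\E Z_{3,n}^2)^2}=\frac{3(n^2+27n-70)(n+1)(n+3)}{(n-2)(n+5)(n+7)(n+9)} .
\]
Thus $\E Z_{3,n}^2=1-6/n+O(n^{-2})$ and $\E Z_{3,n}^4=3+O(n^{-2})$.
\end{itemize}

In the proofs, we write $\eps=n^{-1/2}$ and $\Lambda=\log n$.

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
Let $2\le k\le K$ and let $X$ be standard normal. For $\theta\in\R^k$, put $P=\sum_{j=1}^k\theta_jh_j$ and $\varphi(\theta)=\E e^{iP(X)}$. Then $\|P'(X)\|_{L^2}\ge\|P(X)\|_{L^2}=|\theta|$.

\emph{Step 1: bounds on $\varphi$.} Let $I=[-3\sqrt k,3\sqrt k]$. By the Cauchy--Schwarz inequality and (F1),
\[
\E[P'(X)^2;\,X\notin I]\le3^k\sqrt2\,e^{-9k/4}\,\E P'(X)^2\le\tfrac12\,\E P'(X)^2 .
\]
Hence $B:=\max_I|P'|\ge|\theta|/2$. Markov's inequality for polynomials gives $\max_I|P''|\le2k^2B/|I|$. So $B/2\le|P'|\le B$ on an interval $I'\subset I$ of length $|I|/(4k^2)$. Substituting $y=P(x)$, we obtain for every $s\in\R$
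\[
\int_{I'}\big(1-\cos(P(x)-s)\big)\,dx\ge c\,|I'|\min(1,B^2|I'|^2).
\]
The normal density is at least $c^k$ on $I$, and $1-|\varphi(\theta)|=\min_s\E[1-\cos(P(X)-s)]$. Therefore
\begin{equation}\label{e:cramer}
1-|\varphi(\theta)|\ge c^k\min(1,|\theta|^2).
\end{equation}

For $|\theta|\ge1$, the set $\{|P'|\ge|\theta|^{1/2}\}$ splits into $O(k)$ intervals on which $P'$ is monotone. By van der Corput's first derivative estimate, each contributes $O(|\theta|^{-1/2})$ to $\varphi(\theta)$. The complement has probability at most $Ck|\theta|^{-1/(2k)}$ by (F1). Hence $|\varphi(\theta)|\le Ck|\theta|^{-1/(2k)}$, which is at most $|\theta|^{-1/(4k)}$ for $|\theta|\ge(Ck)^{4k}$. It follows that $\int|\varphi|^{n/2}\le\exp(Ck^3)$. Together with \eqref{e:cramer}, this gives
\begin{equation}\label{e:tail}
\int_{|\theta|>n^{1/100}}|\varphi(\eps\theta)|^n\,d\theta\le\exp\big(-c^kn^{1/50}/2\big)\,n^{k/2}\exp(Ck^3)\le\exp\big(-n^{1/100}\big).
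\end{equation}

\emph{Step 2: local expansion.} By (F1), the third and fourth cumulants $\kappa_3(\theta)$ and $\kappa_4(\theta)$ of $P(X)$ are forms with coefficients bounded by $C^k$, and $\E|P(X)|^5\le C^k|\theta|^5$. For $|\theta|\le n^{1/100}$, Taylor expansion of the logarithm and the exponential gives
\[
\varphi(\eps\theta)^n=e^{-|\theta|^2/2}\Big(1-\frac{i\eps\kappa_3(\theta)}6+\eps^2\Big(\frac{\kappa_4(\theta)}{24}-\frac{\kappa_3(\theta)^2}{72}\Big)+O\big(C^k\eps^3(1+|\theta|)^{12}\big)\Big).
\]
Let $\phi_k$ be the standard normal density on $\R^k$. By \eqref{e:tail} and Fourier inversion, $\eps\sum_j(h_1,\dots,h_k)(X_j)$ has a continuous density $p_{n,k}$ with
\begin{equation}\label{e:llt}
\sup_{\R^k}\big|p_{n,k}-\phi_k\,(1+\eps P_{1,k}+\eps^2P_{2,k})\big|\le C^k\eps^3 .
\end{equation}
Here $P_{1,k}$ is odd, $P_{2,k}$ is even, and both are polynomials of degree at most $6$ with coefficients bounded by $C^k$.

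\emph{Step 3: conditioning.} Given $\sum_jh_1(X_j)=\sum_jh_2(X_j)=0$, the sample is uniform on the sphere $\{\sum x_j=0,\ \sum x_j^2=n\}$. This is also the law of $(Y_1,\dots,Y_n)$. The conditional laws are weakly continuous in the two conditioning values, and the densities involved are continuous. So the quotient formula for conditional densities is valid at this particular point.

For $l\le\lceil n/2\rceil$, the density of $(Y_1,\dots,Y_l)$ relative to that of $(X_1,\dots,X_l)$ is therefore at most
\[
\frac n{n-l}\,\frac{\sup p_{n-l,2}}{p_{n,2}(0)}\le C,
\]
where we used \eqref{e:llt} with $k=2$; compare \cite{DF}. Splitting the sum defining $Z_{k,n}$ into two halves and applying (F1) to each proves (a) for every $k\ge3$.

For $3\le k\le K$, the density of $\mathbf Z_n^{[k]}$ is $p_{n,k}(0,0,z)/p_{n,2}(0)$. Put
\[
\pi_{1,k}(z)=P_{1,k}(0,0,z),\qquad \pi_{2,k}(z)=P_{2,k}(0,0,z)-P_{2,2}(0).
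\]
By \eqref{e:llt}, this density differs by at most $C^k\eps^3$ from $f=\phi_{k-2}\,(1+\eps\pi_{1,k}+\eps^2\pi_{2,k})$. Setting $\theta_3=\dots=\theta_k=0$ shows that the marginal of $\phi_kP_{2,k}$ in the first two variables is $\phi_2P_{2,2}$. Hence $\int f=1$.

\emph{Step 4: integration.} The ball $\{|z|\le10\sqrt\Lambda\}$ in $\R^{k-2}$ has volume at most $(C\Lambda/k)^{k/2}\le(C\Lambda/K)^{K/2}=n^{o(1)}$. The error in (b) from this ball is thus at most $n^{-3/2+o(1)}$. Outside the ball, the integral of $(1+|z|)^6|f|$ is $O(n^{-2})$. Since $\int f=1$, the vector $\mathbf Z_n^{[k]}$ lies outside the ball with probability at most $n^{-3/2+o(1)}$. By (a) and H\"older's inequality with exponents $12$ and $12/11$, this event contributes at most $n^{-11/8+o(1)}$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
By \eqref{e:q}, it suffices to consider sets $A=\{z:q_m(z)\in I_m\text{ for all }m\}$ with nonempty $I_m$. For $0<\delta\le1$, let $A^{\delta}$ and $A^{-\delta}$ be obtained by enlarging and shrinking every interval by $\delta$ at both ends. We claim that
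\begin{equation}\label{e:weak}
\PP(\mathbf Z\in A^\delta\setminus A^{-\delta})\le C\delta^{1/16}.
\end{equation}
On this event, some $q_m(\mathbf Z)$ is within $\delta$ of an endpoint of $I_m$. Put $m_1=\lceil\delta^{-1/4}\rceil$. By (F2), the levels $m\le m_1$ contribute at most $Cm_1\sqrt\delta$. Suppose next that $m>m_1$ and that the endpoint is the right endpoint $r_m$. Then $q_m(\mathbf Z)\ge r_m-\delta$, while $q_l(\mathbf Z)\le r_l+\delta$ for all $l$. By \eqref{e:lip},
\[
\Big|Z_3^2-\inf_{l>m_1}r_l\Big|\le\delta+C\|\mathbf Z\|^2/m_1 .
\]
Since $\PP(\|\mathbf Z\|^2>\delta^{-1/8})\le C\delta^{1/8}$, this has probability at most $C\delta^{1/16}$. Left endpoints are handled in the same way, which proves \eqref{e:weak}.

Put $\delta_k=(k!)^{-1/8}$ and $A_k=\{z:z^{[k]}\in A\}$ for $k\ge3$, and let $A_2=\emptyset$. For $V\in\{\mathbf Z,\mathbf Z_n\}$, Proposition~\ref{prop:edge}(a) and \eqref{e:lip} give $\E\sup_m|q_m(V)-q_m(V^{[k]})|\le C^k/\sqrt{k!}$. Hence
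\begin{equation}\label{e:trunc}
\PP\Big(\sup_m|q_m(V)-q_m(V^{[k]})|\ge\delta_k\Big)\le C\delta_k .
\end{equation}
Together with \eqref{e:weak}, this shows that $\PP(\mathbf Z\in A_k\triangle A)\le C\delta_k^{1/16}$. The function $g_k=\mathbf 1_{A_k}-\mathbf 1_{A_{k-1}}$ is even, depends only on $z^{[k]}$, and satisfies $\|g_k(\mathbf Z)\|_{L^2}\le C((k-1)!)^{-1/256}$. Applying Proposition~\ref{prop:edge}(b) and the Cauchy--Schwarz inequality to each $g_k$, we get
\[
|\PP(\mathbf Z_n\in A_K)-\PP(\mathbf Z\in A_K)|\le\sum_{k=3}^K\Big(\frac{C^k}{n\,((k-1)!)^{1/256}}+n^{-5/4}\Big)\le\frac Cn .
\]
The same bound holds with $A^{\pm\delta_K}$ in place of $A$. By \eqref{e:trunc}, $\PP(\mathbf Z_n\in A)$ lies between the two probabilities $\PP(\mathbf Z_n^{[K]}\in A^{\pm\delta_K})$, up to $C\delta_K$. Their Gaussian counterparts differ from $\PP(\mathbf Z\in A)$ by $O(\delta_K^{1/16})=o(1/n)$. This proves the upper bound.

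For the lower bound, apply Proposition~\ref{prop:edge}(b) with $k=3$. By (F3), $\E[Z_3^2\pi_{2,3}(Z_3)]=-6$, so the even polynomial $\pi_{2,3}$ is not zero. Thus there is $r>0$ with $\E[\pi_{2,3}(Z_3);\,Z_3^2\le r]\ne0$, and then $|\PP(Z_{3,n}^2\le r)-\PP(Z_3^2\le r)|\ge c/n$. Now use the single constraint $q_m\le r$ and let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Let $g$ be a homogeneous polynomial of degree $d\le6$ on $\mathbb B$ with $|g(z)|\le\|z\|^d$. By polarization, $|g(z)-g(y)|\le C\|z-y\|(\|z\|+\|y\|)^{d-1}$. The differences $g(z^{[k]})-g(z^{[k-1]})$, with $z^{[2]}=0$, therefore have Gaussian $L^2$-norm at most $C\omega_k$. We apply Proposition~\ref{prop:edge}(b) to them for $k\le K$ and use $\sum_kC^k\omega_k<\infty$. The truncation error beyond $K$ is $o(1/n)$ by part (a). This gives
\begin{equation}\label{e:poly}
|\E g(\mathbf Z_n)-\E g(\mathbf Z)|\le\begin{cases}C/n,&d\text{ even},\\ C/\sqrt n,&d\text{ odd}.\end{cases}
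\end{equation}
By \eqref{e:lip}, this applies to a constant multiple of $m\,(q_m(z)^j-z_3^{2j})$ for $j=1,2$. With (F3), we obtain
\[
\E q_m(\mathbf Z_n)=\mu_m-6/n\qquad\text{and}\qquad\E q_m(\mathbf Z_n)^2=\mu_m^2+\sigma_m^2,
\]
up to errors $O(1/(mn)+n^{-2})$. By \eqref{e:musig}, the variance equals $\sigma_m^2+12/n$ up to the same error. Taking the square root completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dens}]
(a) We may assume that $J$ is finite, because the resulting bounds on probabilities of open intervals pass to almost sure limits. Put $y=1+\sqrt2\,v=\sqrt2\,(v+x_*)$ and $r_m=\mu_m+v\sigma_m$. By \eqref{e:musig},
\begin{equation}\label{e:r}
r_m=y+\kappa/m+O\big((1+|v|)m^{-2}\big).
\end{equation}
If $v\ge0$, then $r_m\ge y$. If $v<0$ and $r_m\ge0$, then $|v|\le C$. In both cases, $r_m\ge0$ implies
\begin{equation}\label{e:r2}
|v|\le C(1+r_m),\qquad |y|\le r_m+C/m .
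\end{equation}

Condition on $\mathbf Z''=(0,0,Z_5,Z_6,\dots)$ and put $R=1+\|\mathbf Z''\|$. In the plane of $p=(z_3,z_4)$, use the norm $|p|_m^2=z_3^2+\lambda_mz_4^2$. Then
\[
q_m=|p-p_m|_m^2+\beta_m,\qquad \beta_m\ge0,\qquad |p_m|_m^2+\beta_m=q_m(\mathbf Z'')\le C_1R^2/m^2 .
\]
The event $\{T_m\le v\}$ is the ellipse $E_m=\{q_m\le r_m\}$, whose area is $\pi(r_m-\beta_m)_+/\sqrt{\lambda_m}$. The two conditional distribution functions are the Gaussian measures of $\bigcup_{m\in J}E_m$ and $\bigcap_{m\in J}E_m$. They are Lipschitz in $v$, so it suffices to bound their upper right derivatives.

Levels with $r_m<0$ have empty ellipses near $v$ and contribute nothing. Call a level \emph{regular} if $r_m>4C_1R^2/m^2$, and \emph{irregular} if $0\le r_m\le4C_1R^2/m^2$. The derivative is at most the derivative for the union, respectively intersection, of the regular ellipses, plus the sum of the derivatives for the irregular ellipses.

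\emph{Regular levels.} These ellipses contain the origin. Let $\rho_m$ be the distance from the origin to the boundary of $E_m$ in the direction $e=(\cos\theta,\sin\theta)$. Put $D=|e|_m^2$, so that $c(\cos^2\theta+1/m)\le D\le C$. Then $\rho_m$ is the positive root of an equation
\[
D\rho^2-2B\rho=r_m-q_m(\mathbf Z''),
\]
where $B$ does not depend on $v$. Since $q_m(\mathbf Z'')<r_m/4$, we obtain $\partial\rho_m/\partial r_m\le(3Dr_m)^{-1/2}$. The triangle inequality gives $\frac13\sqrt{r_m}\le\sqrt D\,\rho_m\le\frac32\sqrt{r_m}$. Using \eqref{e:r2}, we conclude that
\[
\frac{\partial}{\partial v}\big(1-e^{-\rho_m^2/2}\big)\le\frac CD\,e^{-r_m/(18D)}\le\frac{Ce^{-cr_m}}{D+r_m}\le\frac{Ce^{-c|v|}}{\cos^2\theta+|y|+1/M}.
\]
The right-hand side does not depend on $m$. The union and the intersection have radial functions $\max\rho_m$ and $\min\rho_m$, so they obey the same bound. Integration over $\theta$ gives $Ce^{-c|v|}(|y|+1/M)^{-1/2}$.

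\emph{Irregular levels.} If $m$ is irregular, then $|v|\le CR^2$ by \eqref{e:r2}, and \eqref{e:r} gives
\begin{equation}\label{e:irr}
m\,|ym+\kappa|\le C_2R^2 .
\end{equation}
If $|ym+\kappa|\ge\kappa/2$, this forces $m\le2C_2R^2/\kappa$. Otherwise $y<0$ and $m|y|>\kappa/2$, so $m$ is within $2C_2R^2/\kappa$ of $\kappa/|y|$. Hence there are at most $CR^2$ irregular levels. Moreover, \eqref{e:irr} implies $m|y|\le CR^2$, so that $m\le CR^2(|y|+1/M)^{-1}$. By the area formula, each irregular level contributes at most $C\sqrt m$. Their total contribution is at most
\[
CR^3\,\mathbf 1_{\{|v|\le CR^2\}}\,(|y|+1/M)^{-1/2}.
\]
Since $R$ has Gaussian tails, taking expectations proves (a).

(b) Let $J_i=\{m\le M:2^i\le m<2^{i+1}\}$. Suppose that all the wider constraints hold and that a narrower one fails at some $m\in J_i$. Then $\max_{J_i}T_m$ is within $\max_{J_i}\delta_m$ of $v$, or $\min_{J_i}T_m$ is within this distance of $u$. Apply (a) to $J_i$ with $2^{i+1}$ in place of $M$, and sum over $i$.
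\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
For $f\in C^2([-\tau,\tau];\mathbb C)$ with $f(0)=f'(0)=0$, put
\[
\mathcal L_mf(t)=t^2\,\frac{f(at)-f(bt)}{a-b}.
\]
Then
\begin{equation}\label{e:L}
\|\mathcal L_mf\|_w\le C\sup_{|s|\le a\tau}|f'(s)|\le Cm^{-1/2}\sup|f''| .
\end{equation}
For $f_k(s)=e_k(s)/s^2$ with $k\ge4$, we have $\mathcal L_mf_k=d_{k,m}e_k$. Thus $\|\mathcal L_mf_4\|_w^2=\lambda_m$ and $\sum_{k\ge5}\|\mathcal L_mf_k\|_w^2=\mu_m-1-\lambda_m$.

Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\chi_\delta(s)=\chi(|s|/\delta)$ and
\[
S_m=\sum_{k=5}^{k_1}\|\mathcal L_m(\chi_\delta f_k)\|_w^2 .
\]
Since $|s\chi_\delta'(s)|\le C$, the first inequality in \eqref{e:L} gives $\|\mathcal L_m(\chi_\delta f_k)\|_w\le C\omega_k/m$ for $k\ge5$. So $S_m=O(m^{-2})$, uniformly in $\delta$ and $k_1$. For fixed $m$, dominated convergence gives $S_m\to\mu_m-1-\lambda_m$ as $\delta\to0$ and $k_1\to\infty$. As $\lambda_m\asymp1/m$, we can fix $\delta$ and $k_1$ such that
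\[
|S_m-(\mu_m-1-\lambda_m)|\le\lambda_m/12\qquad\text{for all }m .
\]

We now make the summands nearly orthogonal by letting them oscillate. Consider
\[
f(s)=\sqrt{3/2}\,f_4(s)+\sqrt2\sum_{k=5}^{k_1}\cos(k\nu\log|s|)\,\chi_\delta(s)f_k(s).
\]
For $m>\tau^2/\delta^2$, the sum does not contribute to $\mathcal L_mf$, and $S_m=0$. By Dirichlet's simultaneous approximation theorem, we can let $\nu\to\infty$ along a sequence on which $\nu\log(a/b)\to0$ modulo $2\pi$ for each of the finitely many other levels. For these levels, uniformly in $t$,
\[
\mathcal L_mf(t)=\sqrt{3/2}\,\mathcal L_mf_4(t)+\sqrt2\sum_{k=5}^{k_1}\cos(k\nu\log|at|)\,\mathcal L_m(\chi_\delta f_k)(t)+o(1).
\]
The Riemann--Lebesgue lemma in the variable $\log|t|$ gives $\|\mathcal L_mf\|_w^2\to\frac32\lambda_m+S_m$. Fix $\nu$ such that the difference is at most $\lambda_m/12$ for all $m$.

Finally, $f$ is smooth and $f(-s)=\overline{f(s)}$. So $f''$ is a uniform limit of polynomials in $is$ with real coefficients. Integrating twice and using \eqref{e:L}, we find a finite real combination $\sum_{k\ge4}z_k^\circ f_k$ such that $\big|q_m(z^\circ)-\|\mathcal L_mf\|_w^2\big|\le\lambda_m/12$ for all $m$. Adding the three errors proves the lemma.
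\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} The event $\{\widetilde T^{(n)}_{[M]}\le x\}$ requires each $q_m(\mathbf Z_n)$, $m\le M$, to lie in an interval. By Lemma~\ref{lem:mom} and \eqref{e:musig}, the endpoints of this interval are
\begin{equation}\label{e:end}
\mu_m\pm x_n^\pm\sigma_m+O\Big((1+x)\Big(\frac1{mn}+\frac1{n^2}\Big)\Big).
\end{equation}
By Theorem~\ref{thm:rect}, replacing $\mathbf Z_n$ with $\mathbf Z$ costs $O(1/n)$. By Proposition~\ref{prop:dens}(b), removing the errors of order $(1+x)/(mn)$ costs at most $Ce^{-cx}(1+x)/n$. By part (a), the errors of order $(1+x)/n^2$ can then be removed at the same cost, since the density bound integrates to $O(\sqrt h)$ over any interval of length $h$. This proves \eqref{e:corr}.

Put $V^-=\inf_{m\le M}T_m$, $V^+=\sup_{m\le M}T_m$ and $h=5(1+x)/n$. Since $|x_n^\pm-x|\le h$,
\[
|F_{n,M}(x)-\PP(T_{[M]}\le x)|\le\PP(|V^-+x|\le h)+\PP(|V^+-x|\le h).
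\]
By Proposition~\ref{prop:dens}(a), the first term is at most $Ce^{-cx}h\,(|x-x_*|+1/M+h)^{-1/2}$, and the second is at most $C/n$. This proves \eqref{e:point}.

\emph{Lower bound.} Let $\mathbf Z'=(0,Z_4,Z_5,\dots)$ and $\Omega=\{\|\mathbf Z'-z^\circ\|\le\eta\}$, with $z^\circ$ from Lemma~\ref{lem:point}. For every $\eta>0$, this event has positive probability and is independent of $Z_3$. We fix $\mathbf Z'$ in $\Omega$ and regard $T_m$ as a function of $z_3\in[0,\eta]$. If the constant $\eta\le1/2$ is small enough, \eqref{e:lip} and Lemma~\ref{lem:point} give
\[
\lambda_m/8\le\sigma_mT_m+1-z_3^2\le\lambda_m\qquad\text{for all }m .
\]
By \eqref{e:musig}, there are therefore constants $c_1,C_3>0$ such that, for all $m$,
\begin{equation}\label{e:margin}
-x_*+c_1\Big(z_3^2+\frac1m\Big)\le T_m(z_3)\le x_*-c_1,\qquad T_m(0)\le-x_*+\frac{C_3}m .
\end{equation}

Put $B=C_3+8$, $x=x_*-B/N$ and $\zeta=\sqrt{B/(c_1N)}$. For large $N$, we have $\zeta\le\eta$, $x\ge0$, $x_n^+\ge x_*-c_1$ and $4/n\le x_n^--x\le7/n$. Consider the function $g=\max(x,-V^-)$ on $[0,\zeta]$. By \eqref{e:margin}, $g(\zeta)=x$, and the level $m=N$ shows that $g(0)\ge x+8/N>x_n^-$. Levels $m\le c_1N/B$ satisfy $-T_m\le x$ and do not affect $g$. For the other levels, \eqref{e:lip} gives
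\[
|\partial T_m/\partial z_3|\le C(\zeta+1/m)\le CN^{-1/2}.
\]
Thus $g$ is Lipschitz with constant $CN^{-1/2}$, and the set of $z_3\in[0,\zeta]$ with $x<g(z_3)\le x_n^-$ has length at least $c\sqrt N/n$. On this set, $V^+\le x_n^+$ by \eqref{e:margin}. Integrating over $Z_3$ and $\Omega$, we obtain
\[
\PP\big(x<-V^-\le x_n^-,\ V^+\le x_n^+\big)\ge c\sqrt N/n .
\]
Since $\PP(x_n^+<V^+\le x)\le C/n$, it follows that
\begin{equation}\label{e:gap}
F_{n,M}(x)-\PP(T_{[M]}\le x)\ge(c\sqrt N-C)/n .
\end{equation}
Together with \eqref{e:corr}, this proves the lower bound for $N\ge N_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nonlin}]
Write $z=\mathbf Z_n$ and $R=\|z\|$, and suppose that $\eps R\le1/2$. For $|t|\le\tau$ and $0<u\le1$, put $\zeta(u)=\sum_{k\ge3}z_ku^{k-2}e_k(t)$. Then
\[
|\zeta(u)|\le Ru,\qquad \zeta(u)=uz_3e_3(t)+O(Ru^2),\qquad \zeta'(u)=z_3e_3(t)+O(Ru).
\]
Define
\[
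\Psi(s,v)=\exp\big(v^{-1}\log(1+vs)\big)=1+s+\tfrac12(1-v)s^2+s^3\Psi_3(s,v).
\]
The function $\Psi_3$ is analytic in a neighborhood of $\{|s|\le1/2,\ 0\le v\le1\}$. With $W(u)=\Psi(\eps\zeta(u),u^2)$, we have $\widehat\psi(at)^m=\psi_0(t)W(a)$ and $\widehat\psi(bt)^{m+1}=\psi_0(t)W(b)$. Moreover,
\[
\eps^{-1}W'=\zeta'+\tfrac\eps2\big((1-u^2)\zeta^2\big)'+O(\eps^2R^3u^2).
\]
Averaging over $u\in[b,a]$ gives
\[
q_m^*=\big\|H_m+\eps B_m+O(\eps^2R^3/m)\big\|_w^2 .
\]
Here $H_m=\sum_kd_{k,m}z_ke_k=z_3e_3+O(R/\sqrt m)$, and $B_m=\frac12(a+b)z_3^2e_3^2+O(R^2/m)$ is quadratic in $z$. Put $\Gamma_m=2\langle H_m,B_m\rangle$. Since $e_3$ is purely imaginary and $e_3^2$ is real, $\langle e_3,e_3^2\rangle=0$. Hence $|\Gamma_m|\le CR^3/m$, and expanding the square proves the first claim.

For the moments, we need the deterministic bound $q_m^*\le Cn^2$. It is immediate for $m\le4\tau^2$, because $|\widehat\psi|\le1$. For larger $m$ and $u\in[b,a]$, the point $s=ut$ satisfies $|s|\le1/2$, so $|\widehat\psi(s)-1|\le s^2/2\le1/8$. As $n^{-1}\sum_j|Y_j|^3\le\sqrt n$, both $2\log\widehat\psi(s)$ and $s\widehat\psi'(s)/\widehat\psi(s)$ equal $-s^2+O(\sqrt n\,|s|^3)$. Thus $u\mapsto u^{-2}\log\widehat\psi(ut)$ has derivative $O(\sqrt n)$ and nonpositive real part. It follows that $|\widehat\psi(at)^m-\widehat\psi(bt)^{m+1}|\le C\sqrt n\,(a-b)$, which gives the bound.

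By Proposition~\ref{prop:edge}(a), all moments of $R$ are bounded in $n$. So $\PP(\eps R>1/2)$ decays faster than every power of $n$. For $j=1,2$, we obtain
\[
\E(q_m^*)^j=\E q_m(\mathbf Z_n)^j+j\eps\,\E\big[(q_m^{j-1}\Gamma_m)(\mathbf Z_n)\big]+O\Big(\frac1{mn}+\frac1{n^2}\Big).
\]
The form $q_m^{j-1}\Gamma_m$ is odd and has Gaussian mean zero. By \eqref{e:poly}, the middle term is therefore $O(1/(mn))$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:odd}]
Constants may depend on $\eta$ in this proof, and we may assume that all $I_m$ are nonempty. Put $L=n^\eta$, $d=\lceil8/\eta\rceil$, $\alpha=\eta/(4d)$ and $m_1=n^\alpha\le L$. Write $\mathbf Z^{[K]}=\rho\,\Theta$, where $\Theta$ is uniform on the unit sphere and independent of $\rho$.

\emph{Step 1: reductions.} The event $\{\rho\notin[2,\Lambda-1]\}$ has probability $O(n^{-2})$. Multiply the density of $\rho$ by a $1$-Lipschitz cutoff that equals $1$ on $[2,\Lambda-1]$ and vanishes outside $[1,\Lambda]$, and let $G$ be the primitive of the product. The $\chi$ density is bounded by an absolute constant and has logarithmic derivative $(K-3)/\rho-\rho$. Hence $|G'|\le C$ and $|G''|\le C\Lambda$. We use $dG$ as the radial measure, at a cost of $O(n^{-2})$.

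On the coordinates $3,\dots,d+2$, the smallest eigenvalue of $q_m$ is at least $c\,m^{-d}$. This holds because the $e_k$ are linearly independent and $d_{k,m}\ge m^{-(k-3)/2}$. Conditioning on the other coordinates gives $\PP(q_m(\mathbf Z^{[K]})\le h)\le C(m^dh)^{d/2}$. Call a direction $\theta$ \emph{good} if $q_m(\theta)\ge1/L$ for all $m\le m_1$. Taking $h=\Lambda^2/L$ shows that $\Theta$ is good with probability $1-O(1/n)$.

\emph{Step 2: radial sections.} Let $\theta$ be good. In $A^\circ$, level $m$ confines $\rho$ between a lower and an upper \emph{radius} of the form $\rho^\circ=\sqrt{r_+/q_m(\theta)}$, where $r$ is an endpoint of $I_m$. These radii are the same for $\theta$ and $-\theta$. If $m\le m_1$ and $I_m\ne\R$, they are at most $L$, and the functions $\rho^2q_m(\theta)\pm\eps\rho^3\Gamma_m(\theta)$ increase on $[0,2L]$. The corresponding radii of $A$ in the directions $\pm\theta$ are then
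\begin{equation}\label{e:radii}
\rho^\circ\mp\eps\,\frac{(\rho^\circ)^2\,\Gamma_m(\theta)}{2q_m(\theta)}+O(\eps^2L^5).
\end{equation}
In particular, each radius moves by at most $C_4\eps L^3$. All other radii do not move. We merge the levels $l>m_2:=n^{1/6}$ into one level, labeled $\infty$, by taking the supremum of their lower radii and the infimum of their upper radii.

The radial measure of a section is
\[
\big(G(\text{smallest upper radius})-G(\text{largest lower radius})\big)_+ .
\]
Denote it by $g(\theta)$ for $A$ and by $g^\circ(\theta)$ for $A^\circ$. By \eqref{e:radii},
\begin{equation}\label{e:first}
|g(\pm\theta)-g^\circ(\theta)|\le C\eps L^3,\qquad \PP\big(\mathbf Z^{[K]}\in A\triangle A^\circ\big)\le C\eps L^3 .
\end{equation}
Call $\theta$ \emph{tied} if a radius $\rho^\circ\in[1/2,2\Lambda]$ of some level $m\le m_1$ is within $3C_4\eps L^3$ of a radius of a different level.

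Suppose that $\theta$ is not tied. Radii outside $[1/2,2\Lambda]$ may be treated as not moving, because $G$ is constant near them. Any other radius that moves keeps its order relative to the radii of all other levels. The two radii of a single level also keep their order. So the extrema and the positive part above are resolved in the same way for $g(\theta)$, $g(-\theta)$ and $g^\circ(\theta)$. The linear terms in \eqref{e:radii} cancel, and Taylor's formula gives
\[
g(\theta)+g(-\theta)-2g^\circ(\theta)=O(\eps^2L^7).
\]
As $\Theta$ is symmetric, we conclude that
\begin{equation}\label{e:second}
\big|\PP(\mathbf Z^{[K]}\in A)-\PP(\mathbf Z^{[K]}\in A^\circ)\big|\le C\eps^2L^7+C\eps L^3\,\PP(\Theta\text{ is good and tied}).
\end{equation}

\emph{Step 3: probability of a tie.} Consider a tie between an endpoint $r$ of level $m\le m_1$ and an endpoint $r'$ of level $l\le m_2$, $l\neq m$, with radii $\rho^\circ$ and $\rho'$. Then $r\ge1/(4L)$, and the quadratic form $\mathcal Q=rq_l-r'q_m$ satisfies
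\[
\mathcal Q(\theta)=q_m(\theta)q_l(\theta)\big((\rho^\circ)^2-(\rho')^2\big)=O(\eps L^3\Lambda).
\]
Hence $|\mathcal Q(\mathbf Z^{[K]})|\le\eps L^4$ when $\rho\le\Lambda$.

For $l=\infty$, put $q_\infty(z)=z_3^2$ and $d_{5,\infty}=0$. Let $r'$ be the infimum of the right endpoints, or the supremum of the left endpoints, of the merged levels. By \eqref{e:lip}, a tied radius $\rho'$ of this level satisfies $r'=(\rho')^2\theta_3^2+O(\Lambda^2/m_2)$. In this case, we obtain $|\mathcal Q(\mathbf Z^{[K]})|\le\eps^{1/3}L^4$ when $\rho\le\Lambda$.

The matrix of $\mathcal Q$ splits into a block of odd indices and a block of even indices. Up to fixed nonzero factors, its $(3,3)$ and $(3,5)$ entries are $r-r'$ and $rd_{5,l}-r'd_{5,m}$. Since
\[
|d_{5,l}-d_{5,m}|\ge|1/l-1/m|\ge1/(2m^2),
\]
one of these entries has modulus at least $cr/m^2\ge cL^{-3}$. So the odd block has an eigenvalue of at least this modulus. By (F2) and a union bound,
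\[
\PP(\Theta\text{ is good and tied})\le CL\Big(m_2(\eps L^7)^{1/2}+(\eps^{1/3}L^7)^{1/2}\Big)\le CL^5\eps^{1/6}.
\]
Thus \eqref{e:second} is at most $CL^8n^{-7/12}$.

If $I_l=\R$ for all $l>m_1$, only levels $l\le L$ can be tied. We have $d_{6,m}=d_{4,m}(a^2+b^2)$. The preceding argument therefore also applies to the $(4,4)$ and $(4,6)$ entries, with $r$ and $r'$ replaced by $rd_{4,l}^2\ge r/l$ and $r'd_{4,m}^2$. It shows that the even block has an eigenvalue of modulus at least $cL^{-4}$. The second bound in (F2) now gives a tie probability of at most $CL^2\cdot\eps L^8\Lambda$. Thus \eqref{e:second} is at most $CL^{14}/n$.

\emph{Step 4: return to the sample.} Since $A^\circ$ is symmetric and $\pi_{1,K}$ is odd, Proposition~\ref{prop:edge}(b) gives
\[
\PP(\mathbf Z_n^{[K]}\in A)-\PP(\mathbf Z^{[K]}\in A)=\eps\,\E\big[\big((\mathbf 1_A-\mathbf 1_{A^\circ})\pi_{1,K}\big)(\mathbf Z^{[K]})\big]+O(n^{-1+o(1)}).
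\]
Every fixed $L^p$-norm of $\pi_{1,K}(\mathbf Z^{[K]})$ is at most $n^{o(1)}$. By \eqref{e:first} and H\"older's inequality with $p=1/\eta$, the right-hand side is $O(L^4/n)$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlin}]
By Proposition~\ref{prop:dens}(a), $F_{n,M}(\Lambda^2)\ge1-C/n$. By monotonicity, it therefore suffices to consider $0\le x\le\Lambda^2$. By Lemma~\ref{lem:nonlin}, the event $\{T^{(n)}_{[M]}\le x\}$ requires each $q_m^*$, $m\le M$, to lie in an interval with endpoints \eqref{e:end}.

By Proposition~\ref{prop:edge}, we have $|\mathbf Z_n^{[K]}|\le\Lambda$ and $\|\mathbf Z_n-\mathbf Z_n^{[K]}\|\le n^{-3}$ outside an event of probability $O(1/n)$. The same holds for $\mathbf Z$. Outside this event, Lemma~\ref{lem:nonlin} gives
\[
q_m^*=q_m(\mathbf Z_n^{[K]})+\eps\,\Gamma_m(\mathbf Z_n^{[K]})+O\Big(\frac{\Lambda^4}{mn}+\frac1{n^2}\Big).
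\]
Fix $\eta$ and let $\alpha$ be as in Lemma~\ref{lem:odd}. For $m>n^\alpha$, we treat $\eps\Gamma_m=O(\eps\Lambda^3/m)$ as an error term. Up to the exceptional event, $\{T^{(n)}_{[M]}\le x\}$ then lies between $\{\mathbf Z_n^{[K]}\in A_-\}$ and $\{\mathbf Z_n^{[K]}\in A_+\}$, where $A_\pm$ are sets as in Lemma~\ref{lem:odd}. Their intervals are $\R$ for $m>M$. For $m\le M$, they are obtained by shrinking or enlarging $[\mu_m-x_n^-\sigma_m,\ \mu_m+x_n^+\sigma_m]$ at both ends by
\[
C\Lambda^4\Big(\frac1{mn}+\frac1{n^2}+\frac{\eps}{m}\,\mathbf 1_{\{m>n^\alpha\}}\Big).
\]
The effect of truncating $\mathbf Z$ is absorbed by the term $n^{-2}$. As in the proof of \eqref{e:corr}, Proposition~\ref{prop:dens} gives
\[
\big|\PP(\mathbf Z^{[K]}\in A_\pm^\circ)-F_{n,M}(x)\big|\le C_\eta\Lambda^4\Big(\frac1n+n^{-1/2-\alpha/2}\,\mathbf 1_{\{M>n^\alpha\}}\Big).
\]

For (a), take $\eta=1/200$ and apply the first bound of Lemma~\ref{lem:odd}. Since $8\eta-7/12<-0.54$, the stated inequality holds with $\delta_0=\alpha/3$. The remaining assertions of (a) follow from \eqref{e:corr}, \eqref{e:point} and \eqref{e:gap}.

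For (b), let $\eta$ be arbitrary. Then $M\le n^\alpha$ for large $n$. The second bound of Lemma~\ref{lem:odd}, together with \eqref{e:corr} and \eqref{e:point}, yields
\[
\dK\big(T^{(n)}_{[M]},T_{[M]}\big)\le C_\eta\,n^{14\eta-1}+C\sqrt M/n .
\]
Letting $\eta\to0$ proves (b).
\end{proof}

\end{document}
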